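\documentclass[12pt]{article}
\usepackage{times,enumerate,amsmath,amsthm,amssymb,algorithm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eqdf}{\triangleq}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\textsc{alg}}

\begin{document}

\title{Online Multi-Commodity Flow with High Demands:\\
Augmentation $1+\eps$ for Two-Way Traffic in Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online all-or-nothing multi-commodity flow in which flows may be
split and demands may exceed edge capacities. Even and Medina obtained a
constant competitive ratio by augmenting capacities by a logarithmic factor.
For one-way traffic in directed networks, constant augmentation is known to
leave the problem polynomially hard to approximate.

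We prove that augmentation $1+\eps$ suffices in every directed network when
requests are two-way, that is, when they ask for the same amount of flow in both
directions. Our algorithm is randomized, non-preemptive, and runs in polynomial
time. It is $O(\eps^{-3}\log^4(n/\eps))$-competitive against an oblivious
adversary if capacities, demands, and benefits lie between $1$ and a polynomial
in the number $n$ of nodes. The same bound holds for one-way requests in
undirected networks with node capacities, and in directed networks with a fixed
common source.

Under the same assumptions, we consider requests for virtual networks with
$\kappa$ pairs of equal demand in undirected edge-capacitated networks. For
every fixed augmentation strictly between the positive integers $\beta$ and
$\beta+1$, the optimal competitive ratio is $\kappa^{1/\beta}$ up to
polylogarithmic factors.
\end{abstract}

\paragraph{Keywords.}
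Online algorithms, all-or-nothing flow, symmetric demands, virtual networks.

\section{Introduction}
Requests for bandwidth arrive one at a time in a capacitated network with $n$
nodes. Each request must be rejected or routed in full upon its arrival, and a
routed request earns its benefit. Demands may be \emph{high}: a single request
may need the entire capacity of many edges.

Even and Medina~\cite{EM} gave an $O(1)$-competitive algorithm for this problem
that overloads edges by a factor of $O(\log n)$. We ask when the overload can be
made negligible at the price of a polylogarithmic competitive ratio. Some
condition is necessary. For one-way requests in directed networks, every
constant augmentation leaves the offline problem polynomially hard to
approximate~\cite{CGKT}. We show that it is enough for the network to be able to
carry the traffic back.

\paragraph{Our Contribution.}
In this section we assume that the numerical data lie between $1$ and
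$\mathrm{poly}(n)$, that $\eps>0$ is fixed, and that the adversary is oblivious.
Every flow may be split, including flows of low demand.

We give a randomized algorithm for directed networks that never loads an edge
above $1+\eps$ times its capacity. It is $O(\rho\log^4 n)$-competitive against
every feasible solution whose \emph{reversed} demands can be routed with
congestion $\rho$. The algorithm does not need to know $\rho$. This yields an
$O(\log^4 n)$ ratio against the unrestricted optimum in three settings:
\begin{enumerate}[(i)]
\item directed networks with two-way requests,
\item undirected networks with node and edge capacities, and
\item directed networks with a fixed common source or target.
\end{enumerate}
To our knowledge, no online algorithm with a polylogarithmic ratio and constant
augmentation was known for two-way requests in directed networks, even for unit
demands. For high demands, we know of no such algorithm even offline.

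High demands were motivated in~\cite{EM} by virtual networks, in which one
request consists of many pairs. Our algorithm handles $\kappa$ pairs of equal
demand with a loss of $\kappa^3$. In undirected edge-capacitated networks we
determine the dependence on $\kappa$. For an integer $\beta\geq1$, augmentation
$(1+\eps)\beta$ gives ratio $O(\kappa^{1/\beta}\log^5 n)$, and augmentation below
$\beta+1$ forces ratio $\Omega(\kappa^{1/\beta})$.

\subsection{Previous Work}
\paragraph{Low Demands.}
Awerbuch, Azar, and Plotkin~\cite{AAP} obtained a logarithmic ratio without
augmentation when demands are smaller than all capacities by a logarithmic
factor. Buchbinder and Naor~\cite{BN} developed a primal-dual treatment.

Chekuri, Khanna, and Shepherd~\cite{CKS13} studied all-or-nothing flow in
undirected edge-capacitated networks in which no demand exceeds the minimum
capacity. They gave a polylogarithmic approximation, and a randomized online
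algorithm with a polylogarithmic ratio and augmentation $2+\eps$. Their later
well-linked decomposition~\cite{CKS05} also treats node capacities offline.
Chekuri and Ene~\cite{CE} extended it to two-way unit demands in directed graphs,
and obtained an offline polylogarithmic approximation with constant congestion.
The results of~\cite{CKS13,CE} are the closest to our main theorem.

For one-way unit demands in directed graphs, Chuzhoy et al.~\cite{CGKT} proved
$n^{\Omega(1/\beta)}$-hardness with congestion $\beta$, assuming that NP has no
randomized $n^{O(\log\log n)}$-time algorithms.

\paragraph{High Demands.}
The online algorithm of~\cite{EM}, and the all-or-nothing algorithm of Even et
al.~\cite{EMSS} for virtual networks, use logarithmic augmentation. Offline,
Chaturvedi et al.~\cite{CCL} obtain nearly optimal benefit with augmentation
$O(\log n/\log\log n)$. Krysta and V\"ocking~\cite{KV} allocate bundles of $k$
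items with $\beta$ copies each, online, with ratio $k^{1/\beta}$ times a
logarithm. In a network the items are edges, so $k$ can be polynomial in $n$ even
for a single pair.

\subsection{Approaches for Reducing the Augmentation}
One could run the algorithm of~\cite{EM} and keep each accepted request with
probability $1/\mathrm{polylog}(n)$. Each edge is then unlikely to be overloaded.
However, a request may saturate polynomially many edges, and the union bound
only gives augmentation $O(\log n/\log\log n)$.

The algorithms of~\cite{CKS13} rely on R\"acke's oblivious routing~\cite{Rac}.
This tool is unavailable here. Oblivious routing loses a factor of
$\Omega(\sqrt n)$ in directed networks and in node-capacitated
networks~\cite{ACFKR,HKLR}.

The decompositions of~\cite{CKS05,CE} avoid oblivious routing, but they are
computed from a fractional solution of the whole instance. They also use the
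fact that one path can carry a whole demand.

\subsection{Techniques}
We maintain exponential weights on the \emph{nodes}, together with a partition
of the network that is refined over time. A request is considered only if almost
all of it can be routed inside the parts.

An oracle rewrites the flow of such a request as a heavy part and a light part.
The light part uses a small fraction of each edge. The heavy part is confined to
a set of nodes, the \emph{territory} of the request, whose weight and boundary
are both small. If the oracle fails, it returns a sparse cut and the partition
is refined.

Small weight implies that each node lies in few territories. Small boundary
implies that a typical path meets few territories, however long the path is.
After random sampling, the light parts fit by a Chernoff bound. The heavy parts
become disjoint once a small fraction of each request is discarded. Scaling up
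the remainder restores the full demand.

Several ingredients are borrowed. Spreading a demand locally before routing it
through shared capacity comes from~\cite{CKS13,CKS05}. Splitting along directed
sparse cuts appears in~\cite{CE,BPS}, and local flows into weighted sinks appear
in expander decomposition~\cite{SW}. Sampling the output of an algorithm that
oversells is used in~\cite{KV}. What we add is the territories and their online
maintenance.

\section{Problem Definition}
\paragraph{The Network.}
The network is a directed graph $G=(V,E)$ with $n\geq2$ nodes, $m$ edges, and
capacities $c_e\geq1$. Parallel edges are merged. We write $c(S,T)$ for the total
capacity of the edges from $S$ to $T$.

\paragraph{The Input.}
A request $r_j$ has a benefit $b_j\geq1$ and a nonempty set of
\emph{commodities}. A commodity $(s,t,d)$ asks for $d\geq1$ units of flow from $s$
to $t\neq s$. Let $D_j$ be the total demand of $r_j$. The request has \emph{size
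at most $\kappa$} if each of its commodities has demand at least $D_j/\kappa$.

The one-way requests of~\cite{EM} have size $1$. A \emph{two-way} request
$\{(s,t,d),(t,s,d)\}$ has size $2$. More generally, a request is \emph{symmetric}
if it is unchanged when all its commodities are reversed. The sequence of
requests is fixed before the algorithm tosses its coins.

\paragraph{The Output.}
Upon arrival, a request is either rejected or accepted. An accepted request
receives, for each commodity $(s,t,d)$, a flow of value $d$ from $s$ to $t$. These
flows are never changed.

\paragraph{Terminology.}
We represent a flow $f$ by weighted paths or walks, and write $f(e)$ for its load
on $e$. For edge costs $x$, let $x(f)\eqdf\sum_e x_ef(e)$, and let
$x(P)\eqdf\sum_{e\in P}x_e$ for a path $P$. A set of requests is \emph{feasible}
if all its commodities can be routed simultaneously within the capacities.

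\begin{definition}
Let $\rho\geq1$. A set of requests is \emph{$\rho$-reversible} if, after each
commodity $(s,t,d)$ is replaced by $(t,s,d)$, all commodities can be routed
simultaneously with load at most $\rho c_e$ on every edge $e$.
\end{definition}

\paragraph{The Objective.}
An algorithm has \emph{augmentation} $\beta$ if the load of every edge $e$ is at
most $\beta c_e$ for every outcome of its coins. It is
\emph{$(\alpha,\beta)$-competitive} if, in addition, its expected benefit is at
least $1/\alpha$ times the benefit $b(R)$ of every feasible set $R$ of input
requests.

\subsection{The Main Result}
The algorithm is given $G$, a parameter $\eps\in(0,1]$, a bound $\kappa$ on the
size of requests, and an integer
\[
N\geq\max\{n,\ m,\ c_{\max},\ b_{\max},\ \kappa,\ 1/\eps\}.
\]
The total demand of a feasible set is at most $\sum_e c_e\leq N^2$. No relation
between demands and capacities is assumed.

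\begin{theorem}[\textbf{Main Result}]\label{thm:main}
There is a randomized polynomial-time online algorithm for directed networks,
with augmentation $1+\eps$, that has the following property. For every
$\rho\geq1$ and every feasible $\rho$-reversible set $R$ of input requests, its
expected benefit is at least
\[
\frac{b(R)}{O(\rho\,\kappa^3\eps^{-3}\log^4N)}.
\]
\end{theorem}

A feasible set of symmetric requests is $1$-reversible, so we obtain the
following.

\begin{corollary}\label{cor:sym}
For symmetric requests in directed networks, the algorithm is
$(O(\kappa^3\eps^{-3}\log^4N),1+\eps)$-competitive. For two-way requests it is
$(O(\eps^{-3}\log^4N),1+\eps)$-competitive.
\end{corollary}

In an undirected network, the two directions of an edge share its capacity.

\begin{theorem}\label{thm:vnet}
For every integer $\beta\geq1$, there is a randomized polynomial-time online
algorithm for undirected edge-capacitated networks that is
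$(O(\kappa^{1/\beta}\eps^{-3}\log^5N),(1+\eps)\beta)$-competitive.
\end{theorem}

Section~\ref{sec:lower} shows that the exponent $1/\beta$ is optimal. It also
shows that Corollary~\ref{cor:sym} requires randomization and a polynomial
dependence on $\kappa$ and $1/\eps$. We do not claim that the other exponents are
optimal.

\section{Pieces and Sparse Cuts}
We maintain an ordered partition of $V$ into \emph{pieces}. Initially $V$ is the
only piece. An edge is \emph{backward} if the piece of its head precedes the
piece of its tail. Every node has a positive weight $\mu(v)$ that never
decreases. For a subset $S$ of a piece $U$, write $\bar S\eqdf U\setminus S$. Let
$K>0$ be a parameter.

\begin{definition}
A subset $S$ of a piece $U$ is \emph{sparse} if
$c(S,\bar S)<K\cdot\min\{\mu(S),\mu(\bar S)\}$. To \emph{split} $U$ along $S$ is to
replace it by the two consecutive pieces $\bar S,S$, in this order.
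\end{definition}

\begin{lemma}\label{lem:split}
If pieces are split only along sparse sets, then at all times the backward edges
have total capacity at most $K\mu(V)\log_2n$.
\end{lemma}
\begin{proof}
The edges that become backward in a split are those from $S$ to $\bar S$. Charge
$K\mu(v)$ to every node $v$ on the side with fewer nodes. This pays for
$c(S,\bar S)$. A node is charged at most $\log_2n$ times, and its weight never
decreases.
\end{proof}

\section{The Online Algorithm \alg}
\subsection{Preliminaries}\label{sec:prelim}
It suffices to treat the case $b_j=D_j$, at a loss of $O(\log N)$, by the
classify-and-select method~\cite{ABFR}. Indeed, requests with $D_j>N^2$ are
infeasible, and all others have $b_j/D_j\in[N^{-2},N]$. Divide this range into
$O(\log N)$ classes, in each of which $b_j/D_j$ varies by a factor of at most two.
Choose one class uniformly, and reject all requests outside it. Subsets of a
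feasible $\rho$-reversible set are feasible and $\rho$-reversible, so the
guarantee for $b_j=D_j$ applies to each class. From now on we assume $b_j=D_j$.

\paragraph{Notation.}
Let
\[
\delta\eqdf\frac\eps7,\qquad H\eqdf\lceil30\log_2N\rceil,\qquad
K\eqdf\frac{16\kappa H}{\delta},\qquad p\eqdf\frac{\delta}{20\kappa H},\qquad
\mu_0\eqdf\frac1{Kn}.
\]
Whenever $H\geq30\log_2N$ and $K\leq112N^2H^2$, we have
$2^H\geq N^52^{5H/6}\geq8064N^5H^2\geq72KN^3$. Hence
\begin{equation}\label{eq:H}
9N^2\leq2^{H-3}\mu_0.
\end{equation}

Besides the partition, \alg\ maintains a cost $x_e$ for every edge, a counter
$z_v$ for every node, and a number $W$. All are initially zero. The weight of a
node is
\[
\mu(v)\eqdf\mu_0\cdot2^{\lfloor z_v\rfloor}.
\]

\subsection{Description}
Algorithm~\ref{alg:main} has two stages. Steps 1--4 decide whether a request is a
\emph{candidate}, and $W$ is the total demand of the candidates. These steps do
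not depend on the coins. Steps 5--7 decide which candidates are accepted. The
objects returned by the oracle are defined in Section~\ref{sec:oracle}.

\begin{algorithm}[ht]
\textbf{Upon arrival} of $r_j$ (a rejection ends the processing of $r_j$):
\begin{enumerate}[1)]
\item If $D_j>N^2$ or $W\geq N^2$, \textbf{reject}.
\item By linear programming, find a flow $f_j$ that uses only edges inside
pieces, sends $(1-\delta)d$ for every commodity $(s,t,d)$ of $r_j$, and satisfies
$f_j\leq c$ and $x(f_j)\leq D_j$. If there is none, \textbf{reject}. Decompose
$f_j$ into simple paths, dropping cycles.
\item Call the oracle on the flow of each commodity. If some call returns a sparse
set, split along it and return to Step 2.
\item Declare $r_j$ a candidate. Let $X_j$ and $B_j$ be the unions of the returned
territories and borders. Let $\psi_j$ and $\ell_j$ be the sums of the returned
functions and light flows. Update
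\[
W\gets W+D_j,\qquad x_e\gets x_e+\mathbf 1[e\in B_j],\qquad
z_v\gets z_v+\frac{\mathbf 1[v\in X_j]}2+\frac{\psi_j(v)}{8\kappa H}.
\]
\item \emph{Select} $r_j$ independently with probability $p$. If it is not
selected, \textbf{reject}.
\item Let $I$ be the set of earlier selected candidates, accepted or not. A path
of $f_j$ is \emph{blocked} if it contains a node of $\bigcup_{i\in I}X_i$.
\textbf{Reject} if
\begin{enumerate}[(a)]
\item the blocked paths have total weight above $\delta D_j/\kappa$, or
\item $\sum_{i\in I}\ell_i(e)>\delta c_e/2$ for some edge $e$.
\end{enumerate}
\item Discard every returned walk that has a blocked parent. Scale the remaining
walks of each commodity up to its demand, and \textbf{accept} $r_j$ with this
flow.
\end{enumerate}
\caption{\alg, for the case $b_j=D_j$.}\label{alg:main}
\end{algorithm}

\subsection{The Oracle}\label{sec:oracle}
\begin{definition}
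Let $f$ be a flow from $s$ to $t$, given by weighted simple paths. A
\emph{rerouting} of $f$ is a family of weighted walks from $s$ to $t$. Each walk
consists of a prefix of a path of $f$ (its \emph{first parent}), a middle part,
and a suffix of a path of $f$ (its \emph{second parent}). Any of the three parts
may have no edges. A path of weight $w$ is the first parent of walks of total
weight $w$, and the second parent of walks of total weight $w$.

The load of the prefixes and suffixes is the \emph{heavy flow} $h$. The load of
the middle parts is the \emph{light flow} $\ell$.
\end{definition}

\begin{lemma}[\textbf{Oracle}]\label{lem:oracle}
Let $U$ be a piece with $\mu(U)\leq2^{H-3}\mu_0$, and let $f$ be a flow of value
$\Delta$ from $s$ to $t$ in $G[U]$. In polynomial time one can find either a
sparse subset of $U$, or a rerouting of $f$ in $G[U]$, sets $X^+,X^-\subseteq U$,
and a function $\psi:U\to[0,4]$ with the following properties.
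\begin{enumerate}[(i)]
\item The \emph{territory} $X\eqdf X^+\cup X^-$ satisfies $\mu(X)\leq2\Delta$.
\item The \emph{border} $B$, which consists of the edges of $G[U]$ that leave
$X^+$ or enter $X^-$, has capacity at most $2K\Delta$.
\item $h\leq f$, and every edge with $h(e)>0$ has an endpoint in $X$.
\item $\ell(e)\leq(\psi(u)+\psi(v))\,c_e/K$ for every edge $e=(u,v)$, and
$\sum_v\mu(v)\psi(v)\leq2H\Delta$.
\end{enumerate}
\end{lemma}

We set $\psi=0$ outside $U$. The lemma is proved in Appendix~\ref{app:oracle}.

\section{Analysis}
We first bound the node weights. In particular, the next lemma shows that every
call to the oracle meets the hypothesis of Lemma~\ref{lem:oracle}.

\begin{lemma}\label{lem:weights}
At all times, $\mu(V)\leq2^{H-3}\mu_0$, every counter satisfies $z_v\leq H$, and
the backward edges have total capacity at most $5KW\log_2n$.
\end{lemma}
\begin{proof}
Let $\Phi\eqdf\sum_v\mu_02^{z_v}\geq\mu(V)$. We show by induction that
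$\Phi\leq1/K+4W$. Step 1 ensures $W\leq2N^2$, so by~\eqref{eq:H} this implies
$\Phi\leq9N^2\leq2^{H-3}\mu_0$, and the first two claims follow.

Initially $\Phi=1/K$. Let $a_v$ be the increment of $z_v$ caused by a candidate
$r_j$. The request has at most $\kappa$ commodities, so $\psi_j\leq4\kappa$.
Together with parts (i) and (iv) of Lemma~\ref{lem:oracle}, this gives
\begin{equation}\label{eq:inc}
a_v\leq1\qquad\text{and}\qquad\sum_v\mu(v)a_v\leq2D_j,
\end{equation}
where $\mu$ is taken before the update. Since $2^a-1\leq a$ on $[0,1]$ and
$\mu_02^{z_v}\leq2\mu(v)$, the increase in $\Phi$ is at most $4D_j$.

If $W\geq1$, then $\mu(V)\leq5W$, and the last claim follows from
Lemma~\ref{lem:split}. If $W=0$, then $K\mu(V)=1$. Every sparse cut so far has had
capacity below $1$, so there are no backward edges.
\end{proof}

By Section~\ref{sec:prelim}, Theorem~\ref{thm:main} follows from the next
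theorem.

\begin{theorem}\label{thm:throughput}
Assume $b_j=D_j$ for all $j$. Then \alg\ runs in polynomial time and has
augmentation $1+\eps$. Its expected benefit is at least
$b(R)/O(\rho\kappa^3\eps^{-3}\log^3N)$ for every feasible $\rho$-reversible set
$R$.
\end{theorem}
\begin{proof}
There are at most $n-1$ splits altogether, and $x_e$ and $\mu(v)/\mu_0$ are
integers with $O(\log N)$ bits. Hence the running time is polynomial.

\paragraph{Feasibility.}
By Lemma~\ref{lem:weights}, every node lies in at most $2H$ of the sets $X_i$, and
$\sum_i\psi_i(v)\leq8\kappa H^2$. Let $M_e\eqdf\delta c_e/(2H)$.
Lemma~\ref{lem:oracle}(iv) and $\psi_i\leq4\kappa$ give
\begin{equation}\label{eq:light}
\ell_i(e)\leq M_e\ \text{ for every candidate }r_i,
\qquad\qquad\sum_i\ell_i(e)\leq2H^2M_e.
\end{equation}

Fix an edge $e$, and consider the walks kept in Step 7, before scaling. Suppose
that an accepted request $r_i$ has heavy flow on $e$. Then $e$ has an endpoint in
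$X_i$, so every path of a later candidate through $e$ is blocked. Thus at most one
accepted request keeps heavy flow on $e$, and that flow is at most $c_e$.

The last accepted request passed test (b). By~\eqref{eq:light}, the total light
flow on $e$ is therefore at most $\delta c_e/2+M_e\leq\delta c_e$.

For an accepted commodity of demand $d$, the blocked paths weigh at most
$\delta D_j/\kappa\leq\delta d$. The discarded walks weigh at most twice as much,
so at least $(1-3\delta)d$ remains. After scaling, the load of $e$ is at most
\[
\frac{1+\delta}{1-3\delta}\,c_e\leq(1+7\delta)c_e=(1+\eps)c_e,
\]
where we used $\delta\leq1/7$.

\paragraph{Competitiveness.}
We show that the candidates have large total demand, and that each of them has a
fair chance of being accepted.

\begin{lemma}\label{lem:cand}
At the end of the sequence, $b(R)=O(\rho\kappa\delta^{-1}K\log n)\cdot W$.
\end{lemma}
\begin{proof}
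If $W\geq N^2$, then $b(R)\leq W$. Otherwise Step 1 rejects no member of $R$. Fix a
feasible routing $(f_j^*)_{r_j\in R}$, and consider the final costs $x$ and the
final pieces. Let $u_j$ be the weight of the paths of $f_j^*$ that are not
contained in a piece. Let $C$ be the capacity of the backward edges.

The paths that use a backward edge have total weight at most $C$. Any other path
that is not contained in a piece ends in a later piece than the one in which it
starts. In that case, every path of the reversed commodity uses a backward edge.
By reversibility, such commodities have total demand at most $\rho C$. Hence
\[
\sum_{r_j\in R}u_j\leq(1+\rho)C\leq5(1+\rho)KW\log_2n.
\]
By Lemma~\ref{lem:oracle}(ii), we also have
$\sum_{r_j\in R}x(f_j^*)\leq\sum_ec_ex_e\leq2KW$.

Suppose that $u_j\leq\delta D_j/\kappa$ and $x(f_j^*)\leq D_j$. Delete from $f_j^*$
the paths not contained in a piece, and scale each commodity down to a
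$1-\delta$ fraction of its demand. Pieces are only refined and costs only grow, so
this flow satisfies Step 2 at all times. Thus $r_j$ is a candidate.

Consequently, every member of $R$ that is not a candidate has
$D_j\leq x(f_j^*)+\kappa u_j/\delta$. Summing, and adding the candidates, gives
\[
b(R)\leq W+2KW+5(1+\rho)\kappa\delta^{-1}KW\log_2n.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:accept}
Every candidate $r_j$ is accepted with probability at least $p/2$.
\end{lemma}
\begin{proof}
The conditions in Step 6 depend only on earlier coins. It suffices to show that
each holds with probability at most $1/4$.

For (a), let $P$ be a path of $f_j$ from $s$ to $t$ that meets $X_i$, where $i<j$.
Then $P$ meets a set $X^+$ or $X^-$ computed for $r_i$ in some piece $U$. Since $P$
lies in a current piece and pieces are only refined, $P$ lies in $G[U]$. If $P$
meets $X^+$, then either $t\in X^+$ or $P$ leaves $X^+$. If $P$ meets $X^-$, then
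either $s\in X^-$ or $P$ enters $X^-$. In all cases, $X_i$ contains $s$ or $t$, or
$P$ uses an edge of $B_i$.

It follows that $P$ meets at most $4H+x(P)$ earlier sets $X_i$, where $x$ is the
cost used in Step 2. Since $x(f_j)\leq D_j$, the expected weight of the blocked
paths is at most
\[
p(4H+1)D_j\leq\frac{\delta D_j}{4\kappa}.
\]
Markov's inequality gives the bound for (a).

For (b), fix $e$ and let $Z\eqdf\sum_{i\in I}\ell_i(e)/M_e$. By~\eqref{eq:light},
$Z$ is a sum of independent variables in $[0,1]$. Its mean is at most
$2H^2p\leq H/6$, because $p\leq1/(12H)$. The Chernoff bound gives
$\Pr[Z\geq H]\leq2^{-H}$. So (b) holds with probability at most $m2^{-H}\leq1/4$.
\end{proof}

The expected benefit is thus at least $pW/2$. By Lemma~\ref{lem:cand}, the ratio
is $O(\rho\kappa\delta^{-1}K\log n/p)=O(\rho\kappa^3\eps^{-3}\log^3N)$.
\end{proof}

\section{Large Virtual Networks}
In this section we prove Theorem~\ref{thm:vnet}. The network is undirected, and
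again we may assume $b_j=D_j$. Call an edge \emph{crossing} if it joins two
pieces. A crossing edge is backward in one of its directions, so
Lemma~\ref{lem:split} now bounds the capacity of all crossing edges. This allows
paths to move between pieces.

We need an oracle that treats all commodities together. Its proof, in
Appendix~\ref{app:multi}, requires $H\geq\eta$ for a certain $\eta=O(\log n)$. We
increase $H$ to $\lceil\eta\rceil$ if necessary.

\begin{lemma}\label{lem:multi}
In an undirected network, Lemma~\ref{lem:oracle} holds for any family $f$ of
weighted simple paths in $G[U]$ of total weight $\Delta$, with the following
changes. Both parents of each walk are the same path, so endpoints are
preserved. The bounds on $\psi$ become $\psi\leq2H$ and
$\sum_v\mu(v)\psi(v)\leq3H\Delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:vnet}]
Let
\[
K\eqdf\frac{8H^2}{\delta},\qquad
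p\eqdf\frac1{12H}\left(\frac{\delta^2}{12\kappa}\right)^{1/\beta},\qquad
\mu_0\eqdf\frac1{Kn}.
\]
Inequality~\eqref{eq:H} still holds. Let $\lambda_e\eqdf\sum_if_i(e)/c_e$, summed
over the candidates so far, and define the nondecreasing costs
\[
y_e\eqdf\frac{2^{\lfloor\lambda_e\rfloor}-1}{N^2},\qquad
\hat x_e\eqdf x_e+y_e+\mathbf 1[e\text{ is crossing}].
\]
We change \alg\ as follows.
\begin{itemize}
\item Step 2 looks for a flow $f_j\leq c$ in all of $G$ that serves $r_j$ fully and
has $\hat x(f_j)\leq D_j$.
\item Step 3 cuts each path at its crossing edges into \emph{segments}, and applies
Lemma~\ref{lem:multi} once per piece to all the segments in that piece. A sparse
set is handled as before. The rerouted segments and the crossing edges of a path
are joined into walks, whose only parent is that path. The heavy flow $h_j$
includes the crossing edges, and $h_j\leq f_j$.
\item Step 4 increases $z_v$ by $\mathbf 1[v\in X_j]/4+\psi_j(v)/(8H)$.
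\item In Step 6, an edge is \emph{full} if
$\sum_{i\in I}h_i(e)>(\beta-1+\delta)c_e$. A path is blocked if it contains a full
edge.
\end{itemize}

\paragraph{Invariants.}
A path with $k$ crossing edges has $k+1$ segments. So the segments of $f_j$ weigh
at most $D_j+\hat x(f_j)\leq2D_j$. Pieces are disjoint, so $\psi_j\leq2H$. The
increments of the counters therefore satisfy $a_v\leq1/2$ and
$\sum_v\mu(v)a_v\leq D_j+\frac34D_j$. Thus~\eqref{eq:inc} holds, and so does
Lemma~\ref{lem:weights}. Every node lies in at most $4H$ sets $X_i$, and
$\sum_i\psi_i(v)\leq8H^2$. With the new value of $K$, this gives~\eqref{eq:light}.

Let $\Psi\eqdf\sum_ec_e2^{\lambda_e}/N^2$, which is initially at most $1$. Since
$f_j\leq c$, a candidate increases $\Psi$ by at most
\[
\frac2{N^2}\sum_e2^{\lfloor\lambda_e\rfloor}f_j(e)
=2y(f_j)+\frac2{N^2}\sum_ef_j(e)\leq2D_j+2\leq4D_j.
\]
Hence $\sum_ec_ey_e\leq4W$ and $\Psi\leq9N^2$. The latter implies
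$\lambda_e\leq\log_2(9N^4)\leq H$.

\paragraph{Feasibility.}
The last accepted request that keeps heavy flow on $e$ found that $e$ was not
full. So before scaling, the heavy load is at most $(\beta+\delta)c_e$. The light
load is at most $\delta c_e$, as before. Each commodity keeps at least a
$1-\delta$ fraction of its demand. The augmentation is at most
$(\beta+2\delta)/(1-\delta)\leq(1+\eps)\beta$.

\paragraph{Competitiveness.}
Let $(f_j^*)$ route a feasible set $R$. As before, we may assume that $W<N^2$ at
the end. Every member of $R$ that is not a candidate has $\hat x(f_j^*)>D_j$ under
the final costs. Therefore
\[
b(R)\leq W+\sum_ec_e\hat x_e\leq W+4KW+4W+5KW\log_2n=O(KW\log n).
\]
It remains to bound the probability of condition (a) for a candidate $r_j$. The
argument for (b) is unchanged.

First consider a single edge $e$, and put $\xi_i\eqdf h_i(e)/c_e\in[0,1]$. We have
\[
\sum_{i\in I}\xi_i-(\beta-1)\leq\sum_{J\subseteq I,\ |J|=\beta}\ \prod_{i\in J}\xi_i.
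\]
Indeed, both sides are affine in each $\xi_i$, and at a zero-one point with $k$
ones the inequality reads $k-\beta+1\leq\binom k\beta$. Since
$\sum_i\xi_i\leq\lambda_e\leq H$, the right side has mean at most $(Hp)^\beta$. So
$e$ is full with probability at most $(Hp)^\beta/\delta$.

Next consider a segment $Q$ of $f_j$. For $e\in Q$, let $J(e)$ be the set of
earlier candidates $r_i$ for which $X_i$ contains an endpoint of $e$. Then
$|J(e)|\leq8H$. The edge $e$ has never been crossing, so only members of $J(e)$
have heavy flow on it. Hence $e$ can be full only if $\beta$ members of $J(e)$ are
selected. This has probability at most $(8Hp)^\beta$.

Suppose that $e'$ immediately follows $e$ on $Q$ and $x_{e'}=0$. Then the endpoints
of $e'$ lie in the same territories, so $J(e')\subseteq J(e)$. The union bound
therefore needs only the first edge of $Q$ and the edges of positive $x$-cost.
Thus $Q$ has a full edge with probability at most $(1+x(Q))(8Hp)^\beta$.

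Summing over its crossing edges and segments, a path $P$ is blocked with
probability at most $(1+2\hat x(P))(8Hp)^\beta/\delta$. The expected blocked
weight is at most $3D_j(8Hp)^\beta/\delta\leq\delta D_j/(4\kappa)$. So
Lemma~\ref{lem:accept} holds, and the ratio is
$O(K\log n/p)=O(\kappa^{1/\beta}\eps^{-3}\log^4N)$. General benefits cost another
factor of $O(\log N)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
The bounds in this section hold regardless of running time. The first adapts the
standard two-choice adversary for online independent sets (cf.~\cite{HIMT}).

\begin{theorem}\label{thm:lower}
Let $\beta,\kappa\geq1$ be integers. There is an undirected network of at most
$\kappa^2$ disjoint unit-capacity edges on which every randomized online
algorithm with augmentation below $\beta+1$ has ratio at least
$\kappa^{1/\beta}/24$. The requests have unit benefit and at most $\kappa$ unit
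commodities.
\end{theorem}
\begin{proof}
Assume $\kappa^{1/\beta}\geq24$, since otherwise the claim is trivial. Let
$q\eqdf\lfloor\beta\kappa^{1/\beta}/6\rfloor$. Then $q>\beta$ and
$q\leq2^\beta\binom q\beta\leq(6q/\beta)^\beta\leq\kappa$. Create an edge
$(T,\omega)$ for every set $T\subseteq\{1,\dots,q\}$ of size $\beta+1$ and every
$\omega:T\setminus\{\max T\}\to\{0,1\}$. There are at most $q\kappa\leq\kappa^2$
edges.

Choose independent uniform bits $\zeta_1,\dots,\zeta_q$. In round $i$, present two
requests $r_{i,0}$ and $r_{i,1}$. Request $r_{i,a}$ asks for one unit across every
edge $(T,\omega)$ such that
\begin{enumerate}[(i)]
\item $i\in T$,
\item $\omega(k)=\zeta_k$ for all $k\in T$ with $k<i$, and
\item $i=\max T$ or $\omega(i)=a$.
\end{enumerate}
Each request has at most $2^\beta\binom{q-1}\beta\leq\kappa$ commodities.

The $q$ requests $r_{i,1-\zeta_i}$ use disjoint sets of edges. Indeed, an edge
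shared by rounds $i<i'$ would have both $\omega(i)=1-\zeta_i$ and
$\omega(i)=\zeta_i$. So the optimum is at least $q$.

Any $\beta+1$ of the requests $r_{i,\zeta_i}$ share an edge: take $T$ to be their
rounds, and let $\omega$ agree with $\zeta$. So the algorithm accepts at most
$\beta$ of them. Its decisions in round $i$ are independent of $\zeta_i$. Hence it
accepts at most $2\beta$ requests in expectation, and
$q/(2\beta)\geq\kappa^{1/\beta}/24$.
\end{proof}

Replace each edge by two opposite edges, and each commodity by two opposite
commodities. With $\beta=1$, this gives a lower bound of $\Omega(\kappa)$ in the
setting of Corollary~\ref{cor:sym}, for every $\eps<1$.

\paragraph{The dependence on $\eps$.}
Bartal, Fiat, and Leonardi~\cite{BFL} proved the following for some constant
$\gamma>0$ and infinitely many $k$. There is a graph on $k$ vertices, known in
advance, such that every randomized algorithm that chooses an independent set
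among vertices presented online has ratio $\Omega(k^\gamma)$.

For a vertex $v$ of this graph, let $E_v$ consist of its incident edges and one
private element. For every element $a$, create a unit edge $(a^-,a^+)$. For every
$v$, add unit edges $(s_v,a^-)$ and $(a^+,t_v)$ for all $a\in E_v$, and an edge
$(t_v,s_v)$ of capacity $|E_v|\leq k$. Represent $v$ by a two-way request between
$s_v$ and $t_v$ with demand $|E_v|$ and unit benefit.

Independent sets are feasible. Now let $\eps=1/(2k)$. With augmentation $1+\eps$, an
accepted request sends at least $1-(k-1)\eps$ along each edge leaving $s_v$, and
hence along each element of $E_v$. Since $2(1-(k-1)\eps)>1+\eps$, adjacent
vertices cannot both be accepted. The ratio is therefore $\Omega(\eps^{-\gamma})$,
with $N=O(k^2)$. In particular, without augmentation the ratio for two-way
requests is $n^{\Omega(1)}$.

\paragraph{Deterministic algorithms.}
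Take a line with unit edges in both directions, and two-way requests of unit
demand and benefit. A deterministic algorithm with a finite ratio must accept a
first request that spans the line. With augmentation below $2$, it must then
reject all $n-1$ requests between neighbors.

\section{Further Extensions}
\begin{corollary}\label{cor:more}
There is an $(O(\kappa^3\eps^{-3}\log^4N),1+\eps)$-competitive algorithm for
requests of size at most $\kappa$, symmetric or not, in each of the following
settings:
\begin{enumerate}[(i)]
\item undirected networks with node and edge capacities in $[1,N]$, where a path
loads all its nodes and edges;
\item directed networks in which all commodities have the same source, or the same
target, known in advance.
\end{enumerate}
\end{corollary}
\begin{proof}
In both cases we build a directed network in which the feasible sets are
$1$-reversible, and apply Theorem~\ref{thm:main}. The parameter $N$ grows only
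polynomially.

(i) Subdivide each edge by a node of the same capacity. Replace each node $v$ by an
edge $(v^-,v^+)$ of capacity $c_v$. For each ordered pair $u,v$ of neighbors, add an
edge $(u^+,v^-)$ of capacity $c_u$. A commodity from $s$ to $t$ becomes one from
$s^-$ to $t^+$. This preserves feasibility and augmentation. A path
$v_0,\dots,v_k$ yields the return path
$v_k^+,v_{k-1}^-,v_{k-1}^+,\dots,v_1^+,v_0^-$. The return paths load an edge
leaving $u^-$ or $u^+$ by at most the original load of $u$.

(ii) For a common source $s$, add an edge of capacity $N^2$ from every other node
to $s$. These edges can carry all the reversed commodities of a feasible set. In
each walk produced by the algorithm, delete the part before its last visit to $s$.
The result uses no new edge. A common target is treated by reversing the network.
\end{proof}

\paragraph{Known durations.}
Suppose that each request is active during a half-open time interval, known upon
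arrival, whose length is between $1$ and a known bound $T$. Then
Corollaries~\ref{cor:sym} and~\ref{cor:more} and Theorem~\ref{thm:vnet} hold with
an additional factor of $O(\log(2T))$ in the ratio.

To see this, put a request that starts at time $a$ and has length in
$[2^i,2^{i+1})$ into the group $(i,g)$, where $g=\lceil a/2^i\rceil$. All requests
of this group are active at time $g2^i$, so they form an instance with permanent
requests. They are active only within $((g-1)2^i,(g+2)2^i)$. Choose $i$ and the
residue of $g$ modulo $3$ uniformly. The chosen groups are disjoint in time, and we
run a separate copy of the algorithm on each.

\appendix
\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}
All sets and flows in this appendix are in $G[U]$. Define the submodular function
\[
\Gamma(S)\eqdf\mu(S)+c(S,\bar S)/K.
\]
A nonnegative vector $\sigma$ on $U$ is \emph{admissible} if
$\sigma(S)\leq\Gamma(S)$ for all $S\subseteq U$. A flow \emph{moves} $\sigma$ to a
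nonnegative vector $\sigma'$ if its net outflow at each node $v$ is
$\sigma(v)-\sigma'(v)$.

The first lemma decides where flow leaves its original path. The second spreads
that flow over the piece.

\begin{lemma}\label{lem:exit}
Consider weighted simple paths of total weight $\Delta$. In polynomial time one
can divide them into weighted copies, mark at most one node of each copy as its
\emph{exit}, and find a set $X^+$ such that:
\begin{enumerate}[(i)]
\item all nodes of a copy that precede its exit lie in $X^+$, and a copy without an
exit lies entirely in $X^+$;
\item the vector $\sigma$, where $\sigma(v)$ is the weight of the copies with exit
$v$, is admissible;
\item $\Gamma(X^+)\leq\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $\sigma=0$. Process the paths one at a time, scanning each from its
first node. At a node $v$, give the exit $v$ to as much of the remaining weight of
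the path as admissibility allows. The available amount is
$\min_{S\ni v}(\Gamma(S)-\sigma(S))$, which is a minimum cut computation.

If weight remains after $v$, then $v$ lies in a \emph{tight} set $S$, meaning that
$\sigma(S)=\Gamma(S)$. Record this set, and let $X^+$ be the union of the recorded
sets. Parts (i) and (ii) are immediate.

Tight sets remain tight as $\sigma$ grows. The function $\Gamma-\sigma$ is
submodular and nonnegative, so a union of tight sets is tight. Hence
$\Gamma(X^+)=\sigma(X^+)\leq\Delta$.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $\sigma\neq0$ be admissible, and let $\theta\eqdf\sigma(U)/\mu(U)$. In
polynomial time one can find either a sparse set, or a flow $\ell^+$ that moves
$\sigma$ to $\theta\mu$ and a function $\psi^+:U\to[0,2]$ such that
\[
\ell^+(e)\leq\psi^+(u)\,c_e/K\ \text{ for every }e=(u,v),
\qquad\sum_v\mu(v)\psi^+(v)\leq H\sigma(U).
\]
\end{lemma}
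\begin{proof}
Admissibility for $S=U$ gives $\theta\leq1$. Let $\theta_i\eqdf\max\{2^{-i},\theta\}$
for $i=0,\dots,L$, where $L$ is the first index with $\theta_L=\theta$. Note that
$\sum_i\theta_i\leq2$.

Set $\sigma_0=\sigma$. In round $i$ we move $\sigma_i$ to some vector
$\sigma_{i+1}\leq\theta_i\mu$, using capacities $\theta_ic_e/K$. By the max-flow
min-cut theorem, this is possible unless $\sigma_i(S)>\theta_i\Gamma(S)$ for some
$S$. No such set exists in round $0$. In a later round,
$\sigma_i\leq2\theta_i\mu$ and $\sigma_i(U)\leq\theta_i\mu(U)$. So such a set
satisfies
\[
\theta_i\,c(S,\bar S)/K<\sigma_i(S)-\theta_i\mu(S)
\leq\theta_i\min\{\mu(S),\mu(\bar S)\}.
\]
It is sparse, and we return it.

Otherwise, choose in round $i$ a flow that minimizes the sum of the edge loads.
This flow is acyclic. Let $Z_i$ be the set of tails of the edges that it uses. We
claim that $\sigma_{i+1}(v)=\theta_i\mu(v)$ for all $v\in Z_i$. If not, follow used
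edges from $v$ to a node $w$ with no outflow. Then $\sigma_{i+1}(w)>0$. Decreasing
the flow slightly along this path preserves all constraints, contradicting
minimality. Hence
\[
\theta_i\,\mu(Z_i)\leq\sigma(U).
\]
In particular, $Z_i\neq\emptyset$ implies
$\theta\leq\theta_i\leq\sigma(U)/\mu_0\leq2^{H-3}\theta$. This holds for at most
$H$ indices $i$.

Let $\ell^+$ be the sum of the flows of all rounds, and let
$\psi^+(v)\eqdf\sum_i\theta_i\mathbf 1[v\in Z_i]$. The stated bounds follow.
Finally, $\sigma_{L+1}\leq\theta\mu$ and the two vectors have the same sum, so they
are equal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Apply Lemma~\ref{lem:exit} to $f$ to obtain the exits and $X^+$. Apply it also to
the reversed paths in the reversed graph. Call the resulting marks
\emph{entries}, and the resulting set $X^-$. Parts (i) and (ii) follow from
Lemma~\ref{lem:exit}(iii).

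Take a common refinement of the two divisions into copies. Call a copy
\emph{bypassed} if it has both marks and its exit does not come after its entry.
If a copy is not bypassed, all its nodes lie in $X^+\cup X^-$. Keep such a copy
unchanged, as a walk that consists only of a prefix. Its path is both of its
parents.

From a bypassed copy, keep the prefix up to the exit and the suffix from the
entry. These are edge-disjoint. The edges of the prefix have their tails in $X^+$,
and the edges of the suffix have their heads in $X^-$. This proves (iii).

If no copy is bypassed, take $\psi=0$. Otherwise, let $\sigma^+$ and $\sigma^-$ give
the weights of the bypassed copies at their exits and at their entries. They are
admissible in $G[U]$ and in its reversal, respectively. They have the same sum,
which is at most $\Delta$. Apply Lemma~\ref{lem:spread} to each. If it finds a
sparse set, we are done, since the complement of a set that is sparse in the
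reversal is sparse in $G[U]$.

Otherwise we obtain a flow $\ell^+$ that moves $\sigma^+$ to $\theta\mu$. After
reversal, we also obtain a flow $\ell^-$ that moves $\theta\mu$ to $\sigma^-$. For
$e=(u,v)$, they satisfy
\[
\ell^+(e)+\ell^-(e)\leq(\psi^+(u)+\psi^-(v))\,c_e/K.
\]
Their sum moves $\sigma^+$ to $\sigma^-$. Decompose it into paths, dropping cycles
and allowing paths without edges. Use these paths as middle parts that join the
prefixes to the suffixes. With $\psi\eqdf\psi^++\psi^-$, part (iv) follows.
\end{proof}

\section{Proof of Lemma~\ref{lem:multi}}\label{app:multi}
We use the theorem of Leighton and Rao~\cite{LR} on product multi-commodity
flows, in the following form. There are $\eta=O(\log n)$ and a polynomial-time
algorithm that, given an undirected network $G[U]$, positive weights $\mu$, and
$K>0$, returns one of the following:
\begin{enumerate}[(i)]
\item a set $S$ with $c(S,\bar S)<K\mu(S)\mu(\bar S)/\mu(U)$;
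\item a simultaneous routing of $\mu(u)\mu(v)/\mu(U)$ units for every ordered pair
$u,v\in U$, with load at most $\eta c_e/K$ on every edge.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:multi}]
A set as in (i) is sparse, so assume that we obtain (ii). View each edge as two
opposite edges of capacity $c_e$, and follow the proof of Lemma~\ref{lem:oracle}
up to the construction of $\ell^+$ and $\ell^-$. That part of the proof does not
use common endpoints. On an edge $e=\{u,v\}$, these two flows have total load at
most $(\psi(u)+\psi(v))c_e/K$, counting both directions.

Decompose $\ell^+$ and $\ell^-$ separately, and divide the bypassed copies further.
Each copy then has a path from its exit to some node $u$, and a path from some
node $v$ to its entry. The copies with a given $u$ weigh $\theta\mu(u)$, and those
with a given $v$ weigh $\theta\mu(v)$.

We join $u$ to $v$ through an intermediate node, as in~\cite{VB}. For every
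$w\in U$, send a $\mu(w)/\mu(U)$ fraction of the copy from $u$ to $w$, and then from
$w$ to $v$. Summed over all copies, the demand of each of these two legs is
$\theta$ times the demand in (ii). Together they add a load of at most
$2\theta\eta c_e/K$.

Increase $\psi$ by $\theta\eta$ throughout $U$ to cover this load. Then
$\psi\leq4+\eta\leq2H$, and $\sum_v\mu(v)\psi(v)$ grows by
$\eta\theta\mu(U)\leq H\Delta$. Every copy is now joined to its own suffix, as
required.
\end{proof}

\end{document}
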